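\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{A Short Convergence Proof for\\ Distributed Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) can be run on preference data that stay with their owners. The main theorem of Jiang (2026) is a convergence bound for the federated version, FedDPO, with local steps and partial participation. That theorem cannot be proved as printed: a DPO problem with two clients and two actions meets all its hypotheses and violates its conclusion by an unbounded factor. We prove the corrected theorem, with the same leading term and on the whole stated range of step sizes, in under a page and without auxiliary lemmas. The proof uses one estimate twice. Applied to one client it bounds the drift, and applied to all sampled clients it gives descent. The corrected bound has the form known for federated averaging. It implies the printed inequality verbatim in an explicit regime, and up to an absolute constant wherever that inequality follows from smoothness, bounded noise and bounded heterogeneity. The same method gives a corrected guarantee for decentralized DPO.
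\end{abstract}

\section{Introduction}

Preference-based learning aligns a policy with human judgments by means of pairwise comparisons, and DPO~\cite{rafailov} reduces this task to minimizing a logistic loss. When the comparisons belong to users who will not pool them, the loss has to be minimized by local training and occasional averaging.

Jiang~\cite{jiang} studies this setting. In FedDPO, each round samples $S$ of $N$ clients, lets each take $E$ stochastic gradient steps of size $\eta$, and averages the results. Let $L$ be the smoothness constant, $\zeta_g^2$ the gradient variance and $\kappa^2$ the heterogeneity. The main result, \cite[Theorem~5.1]{jiang}, asserts that for $0<\eta\le\min\{\frac1{8LE},\frac S{16LNE}\}$,
\begin{equation}\label{eq:J}
\frac1R\sum_{r=0}^{R-1}\Ex\|\nabla\cL_{\theta^r}\|^2\le
\frac{2(\cL_{\theta^0}-\cL^*)}{\eta ER}+\frac{8L\eta\zeta_g^2}{S}+16L^2\eta^2E\kappa^2+\frac{16L^2\eta^2E^2\zeta_g^2}{S}.\tag{J}
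\end{equation}
It is deduced there that $\mathcal O(1/\varepsilon^2)$ rounds give an $\varepsilon$-stationary point. We call the part of such a bound that does not decay with $R$ its \emph{floor}.

\textit{\textbf{Why must the statement change?}} The argument in~\cite{jiang} uses five lemmas to reach a bound whose floor contains $2\kappa^2$. It then replaces this term by $16L^2\eta^2E\kappa^2+4L\eta\zeta_g^2/S$, which is not an upper bound when $\eta$ is small. No other argument can close the gap, because \eqref{eq:J} is false (Theorem~\ref{thm:counter}). A sampled client pulls toward its own preferences for $E$ consecutive steps. This produces a floor of order $L\eta E\kappa^2/S$, which \eqref{eq:J} omits. We therefore prove a corrected inequality, and show how much of \eqref{eq:J} it recovers.

\textbf{Contributions.}
\textbf{A Short Proof for FedDPO.} Our main contribution is the proof of Theorem~\ref{thm:fed}, given in full in Appendix~\ref{app:fed}. It covers full participation and sampling with or without replacement at once. It keeps the leading term of \eqref{eq:J} and the $\mathcal O(1/\varepsilon^2)$ complexity, and it does not need $\eta\le S/(16LNE)$.
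\textbf{Lower Bounds.} The corrected floor is optimal up to an absolute constant for every choice of the parameters (Theorem~\ref{thm:lower}), and \eqref{eq:J} fails on an actual DPO problem. These results justify the change of statement and play no part in the convergence proof.
\textbf{Decentralized DPO.} The decentralized bound of~\cite{jiang} also lacks a term. We prove a corrected version by the same method (Theorem~\ref{thm:dec}).

\section{Related Work}

\textbf{Preference-based RL.} DPO is due to Rafailov et al.~\cite{rafailov}. The algorithms, assumptions and notation used here come from~\cite{jiang}. Jiang and Sarkar~\cite{jiangsarkar} build on \eqref{eq:J} to analyze a personalized variant, so the correction is relevant to their bound as well.

\textbf{Distributed optimization.} FedDPO is federated averaging~\cite{mcmahan} applied to the DPO loss, and the rate we prove is not new. The closest result is Theorem~1 of Jhunjhunwala et al.~\cite{fedvarp}. With unit server step size, it has the same five terms as our Theorem~\ref{thm:fed} up to constants, for $\eta\le1/(24LE)$ and under a heterogeneity bound on each client. Its proof follows Wang et al.~\cite{fednova}, who bound the summed squared drift in terms of itself and rearrange. Karimireddy et al.~\cite{scaffold} compare local gradients with gradients at the broadcast model, and bound the drift by unrolling a recursion. Yang et al.~\cite{yang} treat both sampling schemes, each with its own step-size conditions and higher-order terms. Recently, Wang et al.~\cite{abc} weakened the noise and heterogeneity assumptions, using virtual trajectories for unsampled clients and six lemmas that feed a one-round inequality.

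We borrow the comparison with the broadcast model from~\cite{scaffold}, the self-bounding step from~\cite{fednova}, and the final telescoping from the standard analysis of SGD~\cite{ghadimi}. Drift bounds by the plain triangle inequality appear, path by path, in Qiu et al.~\cite{qiu}. Our simplification is to observe that a client after $e$ steps is a server with $(S,E)=(1,e)$. Once errors are measured in root mean square, the drift bound and the second-moment bound for the server step become the same inequality. There is then no recursion to unroll, no virtual trajectory, and no sampling variance to compute along the local paths.

For decentralized SGD, rates of the kind in Theorem~\ref{thm:dec} go back to Lian et al.~\cite{lian} and Koloskova et al.~\cite{koloskova}. Our drift lower bound adapts the piecewise quadratic of Woodworth et al.~\cite{woodworth} and the iterate-bias argument of Glasgow et al.~\cite{glasgow}.

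\section{Problem Formulation and Preliminaries}

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $\sigma(x)=1/(1+\exp(-x))$, and $\|\cdot\|$ for the Euclidean or spectral norm. For a random vector, $\rms{X}=(\Ex\|X\|^2)^{1/2}$. This is a norm, and $\|\Ex X\|\le\rms X$.

\textbf{Preference data model.} A softmax policy $\pi_\theta(u|s)\propto\exp(\theta^\top\phi(s,u))$, $\theta\in\mathbb R^d$, generates trajectories of length $H$. Client $i\in[N]$, $N\ge2$, holds a set $\mathcal D_i$ of pairs in which $\tau^+$ is preferred to $\tau^-$. Given $\beta>0$ and a reference policy $\pi_{\rm ref}$, the local and global losses are
\[
\cL^i_\theta=-\Ex_{(\tau^+,\tau^-)\sim\mathcal D_i}\log\sigma\Big(\beta\log\frac{\pi_\theta(\tau^+)\,\pi_{\rm ref}(\tau^-)}{\pi_\theta(\tau^-)\,\pi_{\rm ref}(\tau^+)}\Big),
\qquad \cL_\theta=\frac1N\sum_{i=1}^N\cL^i_\theta .
\]

\textbf{Performance metric.} For iterates $\theta^r$ started at a fixed $\theta^0$, we bound $\cM_R:=\frac1R\sum_{r=0}^{R-1}\Ex\|\nabla\cL_{\theta^r}\|^2$.

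\textbf{Federated model.} In each round the server draws clients $I_1,\dots,I_S$ uniformly, with or without replacement, independently of the past. Clients have equal weights, as they do in the proof in~\cite{jiang}. Full participation means $S=N$ without replacement.

\textbf{Decentralized model.} Clients average through a symmetric doubly stochastic matrix $\Lambda=(\lambda_{ij})$ with $\rho:=\|\Lambda-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

Our federated analysis uses only two of the assumptions in~\cite{jiang}.

\begin{assumption}\label{as:noise}\textbf{(Noise and heterogeneity)}
Conditionally on everything drawn before it, a stochastic gradient of client $i$ at $\theta$ has mean $\nabla\cL^i_\theta$ and mean squared error at most $\zeta_g^2$. Moreover, $\frac1N\sum_i\|\nabla\cL^i_\theta-\nabla\cL_\theta\|^2\le\kappa^2$ for all $\theta$.
\end{assumption}

Every step uses a fresh mini-batch, so draws made in parallel may be put in any order.

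\begin{assumption}\label{as:smooth}\textbf{(Smoothness)}
Each $\nabla\cL^i$ is $L$-Lipschitz, and $\cL^*:=\inf_\theta\cL_\theta>-\infty$.
\end{assumption}

The last condition is automatic for DPO, whose loss is nonnegative. Integrating the gradient along a segment gives the usual inequality
\begin{equation}\label{eq:descent}
\cL_{\theta+v}\le\cL_\theta+\langle\nabla\cL_\theta,v\rangle+\tfrac L2\|v\|^2 .
\end{equation}
Under both assumptions a stochastic gradient step preserves square integrability, so all expectations below are finite.

\begin{remark}\label{rem:other}\textbf{(On the remaining assumptions.)}
Besides $\rho<1$, \cite{jiang} assumes that the per-step scores $\nabla\log\pi_\theta(u_t|s_t)$ have second moment at most $\zeta_\phi^2$, and that scores $k\ge1$ steps apart have expected inner product at most $C_0\varsigma^k\zeta_\phi^2$ in absolute value. These serve to specify
\begin{equation}\label{eq:closed}
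L=(\beta^2C_{\rm mix}+2\beta)\zeta_\phi^2H,\qquad \zeta_g^2=4\beta^2C_{\rm mix}\zeta_\phi^2H,\qquad C_{\rm mix}=1+\tfrac{2C_0\varsigma}{1-\varsigma}.
\end{equation}
Our upper bounds hold for any valid $L$ and $\zeta_g$. Our DPO counterexamples satisfy the extra assumptions and use exactly the values \eqref{eq:closed}.
\end{remark}

\section{Auxiliary Technical Quantities}

\textbf{Variance $V_{s,e}$.} Put $\chi_s=1/s$ for sampling with replacement and $\chi_s=\frac{N-s}{s(N-1)}$ for sampling without replacement. In both cases $\chi_1=1$ and $\chi_s\le1/s$. Define
\[
V_{s,e}:=\chi_s\kappa^2+\frac{\zeta_g^2}{se}.
\]
This bounds the variance of the average when $s$ sampled clients each compute $e$ stochastic gradients at one common point. Only its second term decreases with $e$.

\textbf{Drift $D$.} The cost of moving away from that common point will be measured by
\[
D:=L^2\eta^2\big((E-1)^2\kappa^2+(E-1)\zeta_g^2\big).
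\]
Since $\chi_1=1$, we have $(L\eta e)^2V_{1,e}\le D$ for $1\le e<E$.

\section{FedDPO}

Algorithm~\ref{alg:fed} recalls the method. We state the result for partial participation first, and defer its proof to Appendix~\ref{app:fed}.

\begin{algorithm}[ht]
\caption{FedDPO~\cite{jiang}}\label{alg:fed}
\begin{algorithmic}[1]
\FOR{$r=0,\dots,R-1$}
\STATE Draw clients $I_1,\dots,I_S$ and set $\theta_j^0=\theta^r$ for $j\in[S]$
\FOR{$j\in[S]$ and $e=0,\dots,E-1$}
\STATE $\theta_j^{e+1}=\theta_j^e-\eta g_j^e$, where $g_j^e$ is a mini-batch gradient of $\cL^{I_j}$ at $\theta_j^e$
\ENDFOR
\STATE $\theta^{r+1}=\frac1S\sum_{j=1}^S\theta_j^E$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fed}\textbf{(FedDPO, partial participation)}
Let Assumptions~\ref{as:noise} and~\ref{as:smooth} hold, and let $0<\eta\le\frac1{8LE}$. For every $R\ge1$,
\[
\cM_R\le\frac{2(\cL_{\theta^0}-\cL^*)}{\eta ER}+\Phi,
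\]
where
\[
\Phi:=2L\eta EV_{S,E}+3D=\frac{2L\eta\zeta_g^2}{S}+2L\eta E\chi_S\kappa^2+3L^2\eta^2(E-1)^2\kappa^2+3L^2\eta^2(E-1)\zeta_g^2 .
\]
Consequently, $\cM_R\le\varepsilon$ when
\[
\eta=\frac1{LE}\min\Big\{\frac18,\ \frac{\varepsilon}{6V_{S,E}},\ \frac13\sqrt{\frac{\varepsilon}{V_{1,E}}}\Big\}
\qquad\text{and}\qquad R\ge\frac{6(\cL_{\theta^0}-\cL^*)}{\eta E\varepsilon}.
\]
\end{theorem}

Thus $R=\mathcal O(1/\varepsilon^2)$ rounds and $RSE$ gradient evaluations suffice, as claimed in~\cite{jiang}, although the step size has to be tuned differently. Under full participation $\chi_N=0$, which gives the next statement.

\begin{corollary}\textbf{(FedDPO, full participation)}
If, in addition, all clients take part in every round, then
\[
\cM_R\le\frac{2(\cL_{\theta^0}-\cL^*)}{\eta ER}+\frac{2L\eta\zeta_g^2}{N}+3D .
\]
\end{corollary}

When noise dominates heterogeneity, we recover the printed inequality with its constants.

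\begin{corollary}\label{cor:printed}\textbf{(The printed inequality)}
Under the hypotheses of Theorem~\ref{thm:fed}, \eqref{eq:J} holds whenever $S\le E$ and $E\kappa^2\le3\zeta_g^2$.
\end{corollary}

\textbf{Lower bounds.} Two results, proved in Appendix~\ref{app:lower}, describe what happens outside this regime. The first shows that $\Phi$ is the true worst-case floor of the algorithm.

\begin{theorem}\label{thm:lower}\textbf{(The floor is optimal)}
Fix either sampling scheme and any $N\ge2$, $S\in[N]$, $E\ge1$, $L,\kappa,\zeta_g>0$ and $0<\eta\le\frac1{8LE}$. There are objectives on $\mathbb R$, with stochastic gradients, that satisfy Assumptions~\ref{as:noise} and~\ref{as:smooth} and for which Algorithm~\ref{alg:fed} has $\liminf_{R\to\infty}\cM_R\ge\Phi/6000$.
\end{theorem}

Suppose that, at some values of the parameters, \eqref{eq:J} follows from Assumptions~\ref{as:noise} and~\ref{as:smooth}. These are the only properties of the loss that its proof in~\cite{jiang} uses. Then the floor of \eqref{eq:J} is at least $\Phi/6000$. Hence Theorem~\ref{thm:fed} implies \eqref{eq:J} at those values, with the same leading term and up to an absolute factor in the floor. The second result shows that the special structure of DPO does not rescue \eqref{eq:J} in general.

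\begin{theorem}\label{thm:counter}\textbf{(A DPO counterexample)}
There is a DPO problem with $N=2$ and $H=d=1$ that satisfies all hypotheses of \cite[Theorem~5.1]{jiang}, with the constants \eqref{eq:closed}, for $S=1$, $\eta=E^{-2}$ and every $E\ge64$. The floor of \eqref{eq:J} is at most $16/E^2$, whereas $\liminf_{R\to\infty}\cM_R\ge1/(512E)$.
\end{theorem}

So \eqref{eq:J} fails for $E>8192$ and large $R$, and no enlargement of its numerical constants repairs it.

\section{DecDPO}

In DecDPO there is no server. Client $i$ computes a mini-batch gradient $g_i^r$ at $\theta_i^r$ and sets
\[
\theta_i^{r+1}=\sum_{j=1}^N\lambda_{ij}\theta_j^r-\eta g_i^r .
\]
All clients start from the same point, as in the proof in~\cite{jiang}, and $\cM_R$ is evaluated at $\bar\theta^r=\frac1N\sum_i\theta_i^r$. The mixing time $1/(1-\rho)$ now plays the role of $E$.

\begin{theorem}\label{thm:dec}\textbf{(DecDPO convergence)}
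Let Assumptions~\ref{as:noise} and~\ref{as:smooth} hold, and let $0<\eta\le\frac{1-\rho}{2L}$. Then
\[
\cM_R\le\frac{2(\cL_{\bar\theta^0}-\cL^*)}{\eta R}+\frac{L\eta\zeta_g^2}{N}+8L^2\eta^2\Big(\frac{\zeta_g^2}{1-\rho^2}+\frac{\kappa^2}{(1-\rho)^2}\Big).
\]
\end{theorem}

Taking $\eta=\Theta(R^{-1/2})$ gives the rate $\mathcal O(R^{-1/2})$ claimed in~\cite{jiang}. The floor stated in \cite[Theorem~6.1]{jiang} is $L^2\eta^2(32\zeta_g^2+16\kappa^2)/(1-\rho^2)$, for $\eta\le\sqrt{1-\rho^2}/(4L)$. It has no term of order $\eta$, and it fails already for two clients. Appendix~\ref{app:dec} contains the proof and the counterexample.

\textbf{Summary and Limitations.} We prove corrected statements, and obtain \eqref{eq:J} verbatim only under the condition of Corollary~\ref{cor:printed}. The objectives in Theorem~\ref{thm:lower} are piecewise quadratics, so individual terms of $\Phi$ may be improvable for DPO losses. The step-size range of Theorem~\ref{thm:dec} contains that of~\cite{jiang} only when $\rho\le3/5$. We do not treat unequal weights, stale updates, or the weaker assumptions of~\cite{abc}.

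\section{Conclusion}

The convergence of FedDPO follows from a single estimate for an average of stochastic gradients, applied once to a client and once to the server. The resulting bound includes the client-sampling term that the original statement omits, and its floor is optimal up to a constant under the assumptions used.

\newpage
\appendix

\section{Missing Proof of FedDPO}\label{app:fed}

\begin{proof}[Proof of Theorem~\ref{thm:fed}]
Fix a round and condition on its past. Write $\theta=\theta^r$, $G=\nabla\cL_\theta$, $h=L\eta E\le\frac18$, and $B=L\max_{0\le e<E}\rms{\theta_j^e-\theta}$. By symmetry, $B$ does not depend on $j$.

\textbf{The estimate.} Split each stochastic gradient as
\begin{equation}\label{eq:split}
g_j^t=G+\underbrace{(\nabla\cL^{I_j}_\theta-G)}_{z_j}
+\underbrace{(g_j^t-\nabla\cL^{I_j}_{\theta_j^t})}_{\xi_j^t}
+\underbrace{(\nabla\cL^{I_j}_{\theta_j^t}-\nabla\cL^{I_j}_\theta)}_{b_j^t},
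\end{equation}
and for $s\in[S]$, $e\in[E]$ form the average $A_{s,e}=\frac1{se}\sum_{j\le s}\sum_{t<e}g_j^t$.

The $z_j$ are centered. With replacement they are independent, and without replacement $\Ex[z_k\mid I_j]=-z_j/(N-1)$ for $k\ne j$. Either way, their average has second moment $\chi_s\Ex\|z_1\|^2\le\chi_s\kappa^2$. Each $\xi_j^t$ is centered given all earlier draws, so the $\xi_j^t$ are orthogonal to one another and to the $z_k$. Finally, $\rms{b_j^t}\le B$ by smoothness. Thus $A_{s,e}$ is $G$, plus a centered vector of variance at most $V_{s,e}$, plus a vector of root mean square at most $B$. Hence
\begin{equation}\label{eq:key}
\|\Ex A_{s,e}-G\|\le B,\qquad \rms{A_{s,e}}\le\sqrt{\|G\|^2+V_{s,e}}+B .
\end{equation}

\textbf{One client.} For $1\le e<E$ we have $\theta_1^e-\theta=-\eta eA_{1,e}$. Multiplying the second bound in \eqref{eq:key} by $L\eta e$ and maximizing over $e$ gives
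\[
B\le\sqrt{h^2\|G\|^2+D}+\tfrac18B,\qquad\text{so}\qquad B^2\le\tfrac43\big(h^2\|G\|^2+D\big).
\]

\textbf{All sampled clients.} We have $\theta^{r+1}-\theta=-\eta EA_{S,E}$. By \eqref{eq:descent}, \eqref{eq:key} and $\|G\|B\le\frac14\|G\|^2+B^2$,
\begin{align*}
\frac{\Ex\cL_{\theta^{r+1}}-\cL_\theta}{\eta E}
&\le-\|G\|^2+\|G\|B+h\big(\|G\|^2+V_{S,E}+B^2\big)\\
&\le-\tfrac58\|G\|^2+hV_{S,E}+\tfrac98B^2
\;\le\;-\tfrac12\|G\|^2+hV_{S,E}+\tfrac32D .
\end{align*}
Taking total expectations and averaging over $r<R$ gives the bound. Since $D\le h^2V_{1,E}$, the stated $\eta$ and $R$ make the leading term, $2hV_{S,E}$ and $3D$ each at most $\varepsilon/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
The hypotheses give $EV_{S,E}\le4\zeta_g^2/S$ and $V_{1,E}\le4\zeta_g^2/E\le4\zeta_g^2/S$. Hence $\Phi\le8L\eta\zeta_g^2/S+12L^2\eta^2E^2\zeta_g^2/S$.
\end{proof}

\section{Auxiliary Technical Lemma and Missing Proof of Lower Bounds}\label{app:lower}

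\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=L\eta E$. We use two instances of the form $\nabla\cL^i_\theta=\psi(\theta)+a_i$ with $\sum_ia_i=0$, and add independent $\mathcal N(0,\zeta_g^2)$ noise to every gradient. In both, $\psi$ is $L$-Lipschitz, $\theta\psi(\theta)\ge0$ and $\frac1N\sum_ia_i^2\le\kappa^2$, so the assumptions hold.

\textbf{Variance.} Take $\psi(\theta)=L\theta$ and $\frac1N\sum_ia_i^2=\kappa^2$, and put $q=1-L\eta$. Solving the local recursion shows that $y_r=L\theta^r$ satisfies $y_{r+1}=q^Ey_r+w_r$. Here $w_r$ is centered, independent of the past, and has variance
\[
(1-q^E)^2\chi_S\kappa^2+\frac{L^2\eta^2\zeta_g^2}{S}\cdot\frac{1-q^{2E}}{1-q^2}.
\]
Since $1-q^E\ge1-\exp(-h)\ge h/2$,
\[
\lim_{R\to\infty}\cM_R=\lim_{r\to\infty}\Ex y_r^2=\frac{1-q^E}{1+q^E}\chi_S\kappa^2+\frac{L\eta\zeta_g^2}{(1+q)S}\ge\frac{hV_{S,E}}4 .
\]

\textbf{Drift.} Assume $E\ge2$, since otherwise $D=0$. Take $\psi(\theta)=L(3\theta+|\theta|)/4$, so that $|\psi(\theta)|\ge L|\theta|/2$. Let the $a_i$ equal $\kappa$ and $-\kappa$ equally often, with one zero if $N$ is odd. Let $x^0,\dots,x^E$ be the local path of a uniform client $I$ started at $\theta$, and put
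\[
m(\theta):=\Ex[\theta-x^E]=\eta\sum_{e<E}\Ex\psi(x^e).
\]
The map $x\mapsto x-\eta\psi(x)$ is $1$-Lipschitz, so $m$ is $h$-Lipschitz. Since $\Ex m(\theta^r)=\Ex[\theta^r-\theta^{r+1}]$, averaging over $r$ gives
\[
|m(0)|\le\frac{|\theta^0-\Ex\theta^R|}{R}+\frac hR\sum_{r<R}\Ex|\theta^r|\le o(1)+2\eta E\sqrt{\cM_R}.
\]
The first term is $o(1)$ because $\frac{L^2}4\Ex(\theta^R)^2\le(R+1)\cM_{R+1}=\mathcal O(R)$ by Theorem~\ref{thm:fed}.

To estimate $m(0)$, start the path at $0$ and put $T=\sum_{e<E}\Ex|x^e|$. We have
\[
\Ex x^{e+1}=\big(1-\tfrac34L\eta\big)\Ex x^e-\tfrac14L\eta\,\Ex|x^e|
\qquad\text{and}\qquad\big(1-\tfrac34L\eta\big)^E\ge1-\tfrac34h\ge\tfrac9{10},
\]
so $m(0)\ge\frac9{40}L\eta T$. Next, $x^e=-\eta W_e-\eta\sum_{t<e}\psi(x^t)$, where $W_e$ is $ea_I$ plus an independent $\mathcal N(0,e\zeta_g^2)$ variable. Jensen's inequality, conditionally on either summand, gives for $e<E$
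\[
\Ex|W_e|\ge\tfrac23\max\{e\kappa,\sqrt e\,\zeta_g\}\ge\tfrac{\sqrt2}3\sqrt{e^2\kappa^2+e\zeta_g^2}\ge\frac{\sqrt2}3\cdot\frac e{E-1}\cdot\frac{\sqrt D}{L\eta}.
\]
Summing $\Ex|x^e|\ge\eta\Ex|W_e|-L\eta T$ over $e<E$ yields $\frac98T\ge\frac{\sqrt2}{6}E\sqrt D/L$. Hence $m(0)\ge\frac{\sqrt2}{30}\eta E\sqrt D$, and $\liminf_R\cM_R\ge D/1800$.

\textbf{Conclusion.} As $\Phi=8\cdot\frac{hV_{S,E}}4+5400\cdot\frac D{1800}$, one of the two instances has $\liminf_R\cM_R\ge\Phi/6000$.
\end{proof}

Both DPO counterexamples rest on the next lemma. Let $F=\sigma-\frac12$. Then $|F|\le\frac12$, $F'=\frac14-F^2$ and $|F''|=2|FF'|\le\frac14$.

\begin{lemma}\label{lem:floor}
Let $0<\gamma\le\frac1{64}$, and let $x_{r+1}=x_r-\gamma(F(x_r)+w_r+b_r)$ be a real random sequence with $|x_{r+1}-x_r|\le\gamma$, $|w_r|\le\frac12$ and $|b_r|\le\gamma/4$. Suppose that $\Ex[w_r\mid x_r]=0$ and $\Ex[w_r^2\mid x_r]\ge\frac18$. Then
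\[
\frac1R\sum_{r<R}\Ex F(x_r)^2\ge\frac\gamma{512}-\frac1{8\gamma R}.
\]
\end{lemma}

\begin{proof}
Condition on $x_r$ and put $G=F(x_r)$. By Taylor's theorem, $F(x_{r+1})=G+p+\delta$, where
\[
p=-\gamma\big(\tfrac14-G^2\big)(G+w_r),\qquad|p|\le\tfrac\gamma4,\qquad|\delta|\le\tfrac{\gamma^2}{16}+\tfrac{\gamma^2}8\le\tfrac{\gamma^2}4 .
\]
Therefore $F(x_{r+1})^2-G^2\ge2Gp+p^2-2|\delta|(|G|+|p|)$. The three terms satisfy
\[
\Ex[2Gp]\ge-\frac{\gamma G^2}2,\qquad
\Ex p^2\ge\frac{\gamma^2}{128}-\frac{\gamma^2G^2}{16},\qquad
2|\delta|(|G|+|p|)\le\frac{\gamma^2|G|}2+\frac{\gamma^3}8\le\frac{\gamma G^2}2+\frac{\gamma^3}4 .
\]
Since $\gamma\le\frac1{64}$, we obtain $\Ex F(x_{r+1})^2-G^2\ge\gamma^2/256-2\gamma G^2$. Take total expectations, sum over $r<R$, and use $0\le F^2\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\textbf{Construction.} Take one state, $H=1$, $\beta=1$, two actions $u_\pm$ with features $\pm\frac12$, and a uniform $\pi_{\rm ref}$. Client~1 holds only the pair $(u_+,u_-)$, and client~2 only the pair $(u_-,u_+)$. Their losses are $-\log\sigma(\theta)$ and $-\log\sigma(-\theta)$, with gradients $F(\theta)-\frac12$ and $F(\theta)+\frac12$. These gradients are $\frac14$-Lipschitz and at most $1$ in absolute value. So $\nabla\cL=F$ and $\kappa=\frac12$.

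The score has second moment $\sigma(\theta)\sigma(-\theta)\le\frac14=:\zeta_\phi^2$. The condition on distinct time steps is vacuous, so we take $\varsigma=0$. The graph plays no role, and we take $\rho=0$. Formula \eqref{eq:closed} gives $L=\frac34$ and $\zeta_g^2=1$, and both are valid constants here.

\textbf{Comparison.} With $N=2$ and $S=1$, the step-size condition of \eqref{eq:J} reads $\eta\le1/(24E)$, which $\eta=E^{-2}$ satisfies. The floor of \eqref{eq:J} equals $6E^{-2}+\frac94E^{-3}+9E^{-2}\le16E^{-2}$.

On the other hand, every local iterate of round $r$ lies within $\gamma:=\eta E=1/E$ of $\theta^r$. So $x_r=\theta^r$ satisfies Lemma~\ref{lem:floor}, with $w_r=\pm\frac12$ determined by the sampled client and $b_r=\frac1E\sum_{e<E}(F(\theta_1^e)-F(\theta^r))$. Hence $\liminf_R\cM_R\ge1/(512E)$.
\end{proof}

\section{Missing Proof of DecDPO}\label{app:dec}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
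Split $g_i^r=G^r+z_i^r+\xi_i^r+b_i^r$ as in \eqref{eq:split}, with base point $\bar\theta^r$. For an array $X=(X_i^r)$, use the norm given by $\|X\|_*^2=\frac1{RN}\sum_{r<R}\sum_i\Ex\|X_i^r\|^2$. Put $Y_i^r=\theta_i^r-\bar\theta^r$ and $B=L\|Y\|_*$. Then $\|b\|_*\le B$ and $\|z\|_*\le\kappa$.

Stack the clients as rows, and let $P=I-\frac1N\mathbf 1\mathbf 1^\top$. Since $Y^0=0$, and $P$ commutes with $\Lambda$ and removes the common term $G^r$,
\[
Y^r=-\eta\sum_{k<r}\Lambda^kP\,(z+b+\xi)^{r-1-k},\qquad\|\Lambda^kP\|\le\rho^k .
\]
Delaying an array in time, with zeros in front, does not increase $\|\cdot\|_*$. The noise terms at different times are orthogonal. Hence
\[
B\le L\eta\Big(\frac{\kappa+B}{1-\rho}+\frac{\zeta_g}{\sqrt{1-\rho^2}}\Big),
\qquad\text{so}\qquad
B^2\le8L^2\eta^2\Big(\frac{\kappa^2}{(1-\rho)^2}+\frac{\zeta_g^2}{1-\rho^2}\Big),
\]
because $L\eta\le(1-\rho)/2$.

With bars denoting averages over clients, $\bar\theta^{r+1}=\bar\theta^r-\eta(G^r+\bar b^r+\bar\xi^r)$. Given the past, $G^r$ and $\bar b^r$ are fixed, and $\bar\xi^r$ is centered with variance at most $\zeta_g^2/N$. By \eqref{eq:descent} and $L\eta\le1$, conditionally on the past,
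\[
\frac2\eta\big(\Ex\cL_{\bar\theta^{r+1}}-\cL_{\bar\theta^r}\big)
\le-2\langle G^r,G^r+\bar b^r\rangle+\|G^r+\bar b^r\|^2+\frac{L\eta\zeta_g^2}N
=-\|G^r\|^2+\|\bar b^r\|^2+\frac{L\eta\zeta_g^2}N .
\]
Take total expectations, average over $r<R$, and use $\frac1R\sum_r\Ex\|\bar b^r\|^2\le B^2$.
\end{proof}

\begin{remark}\textbf{(A term of order $\eta$ is necessary.)}
In the problem of Theorem~\ref{thm:counter}, give both pairs to both clients, use mini-batches of size one, and let every $\lambda_{ij}=\frac12$. Then $\rho=0$, and $L=\frac34$, $\zeta_g=1$, $\kappa=\frac12$ remain valid. All stochastic gradients lie in $[-1,1]$, so $|\bar\theta^{r+1}-\bar\theta^r|\le\eta$ and $|\theta_i^{r+1}-\bar\theta^{r+1}|=\frac\eta2|g_1^r-g_2^r|\le\eta$. Thus $x_r=\bar\theta^r$ satisfies Lemma~\ref{lem:floor} with $\gamma=\eta\le\frac1{64}$, where $w_r$ is the mean of two independent uniform choices of $\pm\frac12$. Hence $\liminf_R\cM_R\ge\eta/512$. The floor in \cite[Theorem~6.1]{jiang} is at most $21\eta^2$, which is smaller than $\eta/512$ for $\eta\le2^{-14}$.
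\end{remark}

\end{document}
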